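# Selection and Ranking with Jointly Evolving Certified Proxies: Arbitrary Coupling Has a Logarithmic Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned evaluator is usually shared by all the candidates it scores, so refining it on one candidate can sharpen or degrade its judgment of the others. The existing bandit model of improving proxies excludes this coupling. We study fixed-confidence selection and ranking of $K$ arms when the evaluator's accuracy is an arbitrary function of the sequence of actions taken. We assume finitely many actions, unit Gaussian noise, a valid mismatch bound reported with each observation, a known finite prior on how these bounds evolve, and the ability to restart the evaluator. Restarts are unnecessary if the bounds are known in advance and never worsen with use. For error probability $\delta\le 1/20$, we give one policy whose expected cost on every instance is within a factor $O(\log K)$, plus an iterated-logarithm term, of that of every $\delta$-correct policy, including one designed for that instance. Both costs are measured under the worst admissible mismatch. The factor does not depend on the number of fidelities or the form of the coupling. A factor $\Omega(\log K)$ is unavoidable, even with two fidelities and known monotone bounds. For cost-weighted regret, a comparable guarantee already fails with two arms.

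## 1 Introduction

Choosing among models or policies requires evaluation, and trusted evaluation is expensive. Practitioners therefore use learned proxies, such as LLM judges (Zheng et al., 2023), and spend part of their budget making those proxies better (Wang et al., 2024). They must decide how much to invest in the proxy, where to invest it, and when to buy trusted feedback instead.

A shared judge shows why these decisions are hard to separate. Training it on one candidate's outputs may help with similar candidates and hurt with dissimilar ones. Trusted labels bought for one candidate may become training data for all. Two refinement steps may be useless separately and effective together. The best investment depends on which candidates are close in quality, which is what the evaluation is meant to find out.

Multi-fidelity bandits formalize the trade-off between cost and accuracy (Kandasamy et al., 2016). Lu et al. (2026) and Anonymous (2027) added a proxy whose certified mismatch shrinks with use. In that model, querying an arm improves the proxy for that arm alone. Anonymous (2027) leaves multiple and jointly evolving proxies open.

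The usual algorithmic templates do not extend to this case. An optimistic rule refines only promising arms, although an eliminated arm may be the best source of training. A rule that halves all confidence radii pays at every scale, and one halving may cost arbitrarily more than the accuracy actually needed. A rule that tracks the optimal allocation needs gap estimates, which a biased proxy cannot supply until the investment has been made.

We show that selection and ranking nevertheless need no structural assumption on the coupling. Whatever its gap, an arm prefers the refinement plan that gives it the narrower confidence interval. The arms can therefore vote on plans without knowing the instance. There is always a committee of constantly many plans that no plan of the same budget beats on more than a small share of the voters. In particular, the unknown optimal plan does not. Reweighting the voters $O(\log K)$ times then settles all the required comparisons.

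**Contributions.** All results use the model of Section 3, which has Gaussian noise and reported per-query mismatch bounds.

1. **A model of jointly evolving evaluators.** Accuracy may depend arbitrarily on the action history and on a hidden parameter with a known finite prior (Section 3).
2. **Near instance optimality under arbitrary coupling.** *Committee-Based Adaptive Refinement* (CAR) competes with every $\delta$-correct policy on every instance, within a factor $O(\log K)$ plus an iterated-logarithm term. It faces the same mismatch bounds as its competitor. It needs restarts unless the bounds are known and monotone (Theorem 5.1 and Corollary 5.2).
3. **A matching lower bound.** The factor $\log K$ cannot be improved in general (Theorem 5.4).
4. **A separation from regret.** Under coupling, the analogous ratio for cost-weighted regret is unbounded with two arms (Proposition 5.5).

## 2 Related Work

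**Multi-fidelity and evolving-source bandits.** The closest work is that of Lu et al. (2026) and Anonymous (2027), who bound regret under arm-local improvement. For static fidelities, Poiani et al. (2022) study identification cost, and Poiani et al. (2024) attain the optimal constant as $\delta\to0$. Cella et al. (2021) identify the best of several separately improving arms. In linear bandits one query informs about many arms, and Fiez et al. (2019) match the oracle design up to logarithmic factors, including a logarithm of the inverse gap. In none of these models does querying one arm change the bias of later queries to another.

**Competitive analysis of queries.** Selection and sorting from uncertain intervals go back to Kahan (1991). Query costs there are typically additive, and Erlebach et al. (2021) treat parallel batches. Online set cover allows shared purchases, but its competitive ratio grows with the number of available sets (Alon et al., 2009). Our ratio does not grow with the number of plans.

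**Sources of the techniques.** The existence of the committees we use follows from the stable lotteries of Cheng et al. (2019); see also Fishburn (1984) and Jiang et al. (2020). We give a construction that needs only an approximate coverage oracle, using the quantile-tracking update of Angelopoulos et al. (2023). Our reweighting is that of Clarkson (1995), with a majority vote as in boosting (Freund, 1995). Our estimator is a bias-aware linear estimator in the style of Donoho (1994). The new step is the reduction of instance-optimal identification to such elections. It has two parts: extracting per-arm accuracy targets from an arbitrary adaptive competitor (Lemma B.4), and reweighting correctly without knowing those targets (Lemma B.5).

## 3 Problem Setup

There are $K\ge2$ arms with unknown target means $\mu\in[0,1]^K$. The learner has a finite set of actions with known costs $\lambda(a)\ge1$. The evaluator's state is the word $h$ of actions taken since its last restart. A *certificate map* $B$ assigns to each nonempty word a vector $B(h)\in[0,\infty]^K$.

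**Assumption 3.1 (Jointly evolving mismatch certificate).** *The learner knows a finite family $(B^\omega)_{\omega\in\Omega}$ of certificate maps and a full-support prior $Q$ on $\Omega$. The index $\omega$ is fixed and hidden. In each move, the learner may first restart the evaluator at no cost, which empties $h$. It then appends an action $a$ to $h$ and pays $\lambda(a)$. It receives the report $b=B^\omega(h)$ and, for every $k$ with $b_k<\infty$, an observation*
$$Y_k=\mu_k+\varepsilon_k+\xi_k,\qquad |\varepsilon_k|\le b_k. \tag{1}$$
*The noises $\xi_k$ are fresh independent standard Gaussians. The mismatch is set by an unknown mismatch rule $\varepsilon$, which may be any measurable function of the earlier transcript, the current move and the current report that satisfies (1).*

The maps $B^\omega$ are unrestricted. When $|\Omega|=1$, the certificate is known a priori. When $|\Omega|>1$, the learner discovers how the evaluator responds to investment as it goes.

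**Remark 3.2 (Relation to arm-local models).** Arm-local improvement is the case in which a low-fidelity query of arm $k$ has a bound depending on that arm's count, and a high-fidelity query has bound $0$. Assumption 3.1 also allows many proxies, transfer between arms, forgetting, trusted labels that train the proxy, and pure training steps with $b\equiv\infty$. It bounds the mismatch of each query, whereas Anonymous (2027) bounds only cumulative mismatch.

In *selection*, the learner stops and names an arm. The answer is wrong if another arm is strictly better. In *ranking*, it returns an order. The answer is wrong if some arm is placed above a strictly better one. An instance $\mu$ is *regular* if it has exactly one correct answer. A policy is *$\delta$-correct* if, for all $\mu$, $\omega$ and $\varepsilon$, it stops with a wrong answer with probability at most $\delta$. Throughout, $0<\delta\le1/20$.

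Let $C_\omega(\pi,\mu,\varepsilon)$ be the expected total cost of policy $\pi$. With $\varphi(x):=x\log\log(16+x)$, define
$$C(\pi,\mu):=\sup_\varepsilon\sum_\omega Q(\omega)\,C_\omega(\pi,\mu,\varepsilon),\qquad 
\widetilde C(\pi,\mu):=\sup_\varepsilon\sum_\omega Q(\omega)\,\varphi\big(C_\omega(\pi,\mu,\varepsilon)\big). \tag{2}$$
The instance-optimal cost $C^\star(\mu)$ is the infimum of $C(\pi,\mu)$ over $\delta$-correct policies. A policy in this infimum may be adaptive, randomized and designed with knowledge of $\mu$. It need not stop on other instances.

## 4 Algorithm

CAR doubles a trial budget $W$. At each budget it runs a short sequence of rounds. A round elects a committee of plans, executes them, and increases the weights of the arms that remain unresolved. Set
$$\ell:=\frac{\log(1/\delta)}{128},\qquad \eta:=2^{-12}.$$
We have not optimized constants.

### 4.1 Confidence bounds

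A *plan* is a deterministic rule that begins with a restart and then chooses each move, or halts, from the reports it has received. It never reads observations. Let $\mathcal P_W$ be the set of plans that cost at most $W$ under every $\omega$.

Under $\omega$, a plan $p$ produces a deterministic sequence of reports $b_1,b_2,\dots$. With $N:=\lceil\sqrt{W/\ell}\,\rceil$, define
$$J_k(p,\omega,r):=\sum_s (r-b_{s,k})_+^2,\qquad 
r_k(p,\omega):=\min\Big\{r\in\{\tfrac1N,\tfrac2N,\dots,1\}:J_k(p,\omega,r)\ge\ell\Big\}, \tag{3}$$
where $\min\emptyset=\infty$. The radius $r=r_k(p,\omega)$ can be computed from the reports.

To obtain an interval for arm $k$, execute $p$ a total of $2^{13}$ times. Give each resulting observation of arm $k$ the weight $a_s=(r-b_{s,k})_+$, and set
$$\hat\mu_k:=\frac{\sum_s a_sY_{s,k}}{\sum_s a_s},\qquad I_k:=(\mathrm{LCB}_k,\mathrm{UCB}_k):=(\hat\mu_k-r,\ \hat\mu_k+r). \tag{4}$$
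If $r=\infty$, set $I_k=\mathbb R$. We call $I_k$ *valid* if it contains $\mu_k$.

### 4.2 Plan selection and reweighting

**Plan selection.** The voters are the pairs $v=(k,\omega)$. Voter $v$ has weight $u_v=w_kQ'(\omega)$. Here $w$ is the current probability vector on arms, and $Q'$ is the prior conditioned on all reports so far. The voter gives plan $p$ the integer score
$$s_v(p):=N+1-N\,r_k(p,\omega),$$
or $0$ if the radius is infinite. Thus $s_v(p)\in\{0,\dots,N\}$.

An *$\alpha$-oracle*, for $0<\alpha\le1$, takes thresholds $(x_v)$ and returns a plan in $\mathcal P_W$ that maximizes $\sum_vu_v\mathbf 1\{s_v(p)>x_v\}$ to within a factor $\alpha$. This is an offline budgeted coverage problem that does not involve $\mu$. Exhaustive search gives $\alpha=1$.

Set $\beta:=\alpha\eta/4$, $n:=\lceil(N+1)/\beta\rceil$ and $m:=\lceil\log(2/\eta)/\beta\rceil$. Start from $x_{v,1}=0$. For $t=1,\dots,n$, obtain $p_t$ from the oracle with thresholds $(x_{v,t})_v$ and update
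$$x_{v,t+1}=x_{v,t}+\mathbf 1\{s_v(p_t)>x_{v,t}\}-\beta. \tag{5}$$
The *committee* consists of $m$ independent uniform draws from $p_1,\dots,p_n$. Computing it requires no queries.

**Reweighting.** From the intervals of a round, CAR forms an *exception set* $E$ with $w(E)\le1/32$.

- *Ranking.* Let $E$ be a minimum-weight set of arms whose removal leaves pairwise disjoint intervals. If its weight exceeds $1/32$, take $E=\emptyset$ instead.
- *Selection.* For $\theta\in\{-\infty,\mathrm{UCB}_1,\dots,\mathrm{UCB}_K\}$, form $E(\theta)$ from $\{k:\mathrm{UCB}_k>\theta\}$ by deleting one heaviest arm with $\mathrm{LCB}_k\ge\theta$, if there is such an arm. Take $E=E(\theta)$ for the smallest $\theta$ with $w(E(\theta))\le1/32$. The largest candidate always qualifies.

**Algorithm 1: Committee-Based Adaptive Refinement (CAR)**

For epochs $i=1,2,\dots$:

1. Set $W=2^i$, $\;T_i=16\lceil\log_2K+\log i/\log(1/\delta)\rceil$, and $w\equiv1/K$.
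2. In each of $T_i$ rounds:
   - Draw a committee by (5) and execute each member $2^{13}$ times.
   - For each arm, form $I_k$ by (4) from the first member with the smallest radius for that arm.
   - Compute $E$, double $w_k$ for $k\in E$, and renormalize $w$.
3. Write $j\succ k$ if $\mathrm{LCB}_j\ge \mathrm{UCB}_k$ in more than $T_i/8$ rounds of this epoch.
4. For selection, stop and return $j$ if $j\succ k$ for all $k\ne j$. For ranking, stop and return $\succ$ if it is a strict total order.

## 5 Theoretical Results

**Theorem 5.1 (Cost bound for CAR).** *Suppose Assumption 3.1 holds and $\delta\le1/20$. For either task, CAR with an $\alpha$-oracle is $\delta$-correct. Moreover, there is a universal constant $c$ such that, for every regular $\mu$ and every $\delta$-correct policy $\pi$,*
$$C(\mathrm{CAR},\mu)\le\frac c\alpha\left[C(\pi,\mu)\log K+\frac{\widetilde C(\pi,\mu)}{\log(1/\delta)}\right]. \tag{6}$$

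The proof in Appendix B.2 has three steps. First, any correct competitor must reach certain per-arm radii with constant probability, and these radii suffice to separate the relevant arms. Second, once $W$ exceeds a constant multiple of the competitor's cost, the committee reaches those radii on most of the weight. Third, reweighting keeps each arm out of the exception set in most rounds, so every required comparison is made many times.

The bound is simplest when the certificate is known a priori. Call a map $B$ *monotone* if $B(h'h)\le B(h)$ coordinatewise for all words $h'$ and nonempty words $h$. This holds whenever the bound of each action is a nonincreasing function of the vector of past action counts.

**Corollary 5.2 (A priori certificates).** *In the setting of Theorem 5.1, let $|\Omega|=1$ and $\alpha=1$. For every regular $\mu$,*
$$C(\mathrm{CAR},\mu)\le c\,C^\star(\mu)\left[\log K+\frac{\log\log(16+C^\star(\mu))}{\log(1/\delta)}\right]. \tag{7}$$
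*If the certificate map is monotone, this also holds when restarts are forbidden.*

**Remark 5.3 (Comparison with existing guarantees).** The bounds are non-asymptotic and require no convexity or diminishing returns. They do not weaken the competitor by inflating its mismatch bounds. This matters because a small change in a bias bound can change the optimal cost without limit. An iterated logarithm already appears with two arms and one exact fidelity (Farrell, 1964; Jamieson et al., 2014). For static fidelities and $\delta\to0$, the result of Poiani et al. (2024) remains sharper. A round of CAR makes $O(\sqrt W/\alpha)$ oracle calls, though the oracle itself may be computationally hard.

**Lower bound.** The factor $\log K$ is needed even when the only actions are low- and high-fidelity queries of single arms.

**Theorem 5.4 (The logarithmic price is necessary).** *Let $K\ge2$ be a power of two and $\delta\le1/20$. There are a two-fidelity model with a known monotone certificate map and regular instances $\mu^1,\dots,\mu^K$ such that, for either task and with or without restarts, every $\delta$-correct policy $\pi$ satisfies*
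$$\max_j\frac{C(\pi,\mu^j)}{C^\star(\mu^j)}\ge\frac{\log_2K}{32}. \tag{8}$$
*On these instances, the bracket in (7) is $O(\log K)$.*

Our last result concerns the cost-weighted regret $R(\Lambda)$ of Kandasamy et al. (2016). The learner queries single arms until a budget $\Lambda$ is exhausted. Each query is charged its cost times the gap of the queried arm.

**Proposition 5.5 (No analogue for regret).** *Let $\Lambda=M^2$ for an integer $M\ge2$. There are a two-arm, two-fidelity model with a known monotone certificate map and instances $\mu^1,\mu^2$ with the following properties.*

1. *For each $j$, some policy has expected regret $O(\log\Lambda)$ on $\mu^j$ and $O(\sqrt{\Lambda\log\Lambda})$ on every instance, under every mismatch rule.*
2. *Every policy has expected regret at least $\sqrt\Lambda/4$ on $\mu^1$ or $\mu^2$, under some mismatch rule.*

Under regret, a policy that guesses the best arm can train the evaluator on it for free. No single policy can match that advantage on all instances. Both lower bounds are proved in Appendix B.3.

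## 6 Conclusion

When an evaluator certifies its own mismatch, selection and ranking can be done at nearly the instance-optimal cost however its refinements interact. Apart from an iterated logarithm, the price of not knowing the instance is $\Theta(\log K)$ in the worst case over couplings. The analysis relies on valid per-query bounds, Gaussian noise, and either restarts or known monotone bounds. It compares costs under worst-case mismatch, and its constants are large. Cumulative certificates, pairwise judges and top-$m$ identification are not covered.

## A Notation

| Symbol | Meaning |
|---|---|
| $\omega,\ Q,\ Q'$ | Hidden evaluator dynamics, prior, posterior |
| $b,\ \varepsilon$ | Reported mismatch bounds, mismatch rule |
| $\mathcal P_W$ | Plans of cost at most $W$ |
| $J_k,\ r_k$ | Information and radius that a plan gives arm $k$ |
| $w,\ E$ | Arm weights, exception set |
| $T_i,\ m$ | Rounds in epoch $i$, committee size |
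| $d_k(\omega)$ | Target radius extracted from the competitor |

## B Proofs

### B.1 Confidence bounds and committees

**Lemma B.1 (Valid intervals and rounding).**

(i) *Conditionally on $\omega$, the earlier rounds and the committee, each interval $I_k$ is invalid with probability at most $\delta^{16}$.*

(ii) *If $p\in\mathcal P_W$, $0<d\le1$ and $J_k(p,\omega,d)\ge4\ell$, then $r_k(p,\omega)\le d$.*

*Proof.* (i) Assume $r<\infty$. Under the conditioning, the weights $a_s$ are deterministic and $\sum a_s^2\ge2^{13}\ell=64\log(1/\delta)$. Since $b_{s,k}=r-a_s$ whenever $a_s>0$,
$$|\hat\mu_k-\mu_k|\le r-\frac{\sum a_s^2-|\sum a_s\xi_{s,k}|}{\sum a_s}.$$
The interval can therefore fail only if $|\sum a_s\xi_{s,k}|\ge\sum a_s^2$. This has probability at most $2\exp(-\sum a_s^2/2)\le2\delta^{32}\le\delta^{16}$.

(ii) Let $r=\lfloor Nd\rfloor/N$. The plan makes at most $W$ moves, so the triangle inequality gives
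$$\sqrt{J_k(p,\omega,r)}\ge2\sqrt\ell-\sqrt W/N\ge\sqrt\ell.$$
In particular $r>0$, so $r$ is one of the grid points in (3). ∎

Let $\mathcal E_i$ be the event that every arm has at most $T_i/16$ invalid intervals in epoch $i$.

**Lemma B.2 (Correctness).** *Given $\omega$ and the history at the start of epoch $i$, the event $\mathcal E_i$ fails with probability at most $\delta^4i^{-4}$. Consequently CAR is $\delta$-correct.*

*Proof.* Write $T=T_i$. By Lemma B.1(i), a given arm is invalid in a given set of $T/16$ rounds with probability at most $\delta^T$. Take a union bound over arms and sets. Using $K\le2^{T/16}$ and $2^{17/16}\le\delta^{-1/2}$, the failure probability is at most
$$K2^T\delta^T\le\delta^{T/4}\cdot\delta^{T/4}\le\delta^4\cdot i^{-4}.$$
On $\mathcal E_i$, if $j\succ k$, then in some round both intervals are valid and $\mathrm{LCB}_j\ge\mathrm{UCB}_k$. Hence $\mu_j>\mu_k$. The error probability is thus at most $\sum_i\delta^4i^{-4}\le\delta$. ∎

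**Lemma B.3 (No plan beats the committee).** *For every $q\in\mathcal P_W$,*
$$\sum_v u_v\Pr\big(s_v(q)>s_v(p)\text{ for every committee member }p\big)\le\eta .$$

*Proof.* A threshold increases only when it is below $N$, so $x_{v,n+1}\le N+1$. Summing (5) gives
$$\sum_{t\le n}\mathbf 1\{s_v(p_t)>x_{v,t}\}=\beta n+x_{v,n+1}\le2\beta n.$$
Let $f_v$ be the fraction of $t\le n$ with $s_v(q)>x_{v,t}$. The oracle guarantee, summed over $t$, yields
$$\sum_vu_vf_v\le2\beta/\alpha=\eta/2. \tag{9}$$

Voters with $s_v(q)=0$ contribute nothing. Fix a voter with $s:=s_v(q)\ge1$, and put $z_t:=(x_{v,t}-s+\beta)_+$, so that $z_1=0$. We claim that
$$z_{t+1}-z_t\le\mathbf 1\{s_v(p_t)\ge s\}-\beta\,\mathbf 1\{x_{v,t}\ge s\}. \tag{10}$$
If $x_{v,t}\ge s$, the left side equals $\mathbf 1\{s_v(p_t)>x_{v,t}\}-\beta$, and (10) follows. If $x_{v,t}<s$, then $z$ rises by at most $1$, and it rises only when $s_v(p_t)>x_{v,t}>s-1$. Scores are integers, so in that case $s_v(p_t)\ge s$. This proves (10).

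Summing (10) shows that at least a fraction $\beta(1-f_v)$ of the plans $p_t$ have score at least $s$. The committee misses all of them with probability at most
$$\exp\big(-\beta m(1-f_v)\big)\le f_v+\exp(-\beta m)\le f_v+\eta/2,$$
where the first inequality is convexity in $f_v\in[0,1]$. Now apply (9). ∎

### B.2 Upper-bound construction and proofs

Fix a regular $\mu$ and a $\delta$-correct policy $\pi$. We may assume $C(\pi,\mu)<\infty$.

For selection, the *critical pairs* are $(k^\star,k)$, where $k^\star$ is the best arm and $k\ne k^\star$. For ranking, they are the pairs $(j,k)$ with $j$ immediately above $k$. In both cases they form a tree. Choose signs $\sigma_k\in\{\pm1\}$ that differ across every critical pair, and define two mismatch rules
$$\varepsilon^+_k:=\sigma_kb_k,\qquad\varepsilon^-_k:=-\sigma_kb_k.$$
For each critical pair, one of these rules lowers the better arm and raises the worse one. Put
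$$Z_\omega:=C_\omega(\pi,\mu,\varepsilon^+)+C_\omega(\pi,\mu,\varepsilon^-)<\infty.$$

**Lemma B.4 (Targets extracted from a competitor).** *There are numbers $d_k(\omega)>0$ and a random plan $q$, whose law does not depend on $\omega$, such that for every $\omega$:*

(a) *$2d_j(\omega)+2d_k(\omega)\le\mu_j-\mu_k$ for every critical pair $(j,k)$;*

(b) *$\Pr\big(J_k(q,\omega,d_k(\omega))\ge4\ell\big)\ge1-\eta$ for every $k$;*

(c) *the expected cost of $q$ under $\omega$ is $32Z_\omega$, and $Z_\omega\ge1/4$.*

*Proof.* Fix $\omega$, and run $\pi$ on $\mu$ under $\varepsilon^\pm$. The run is almost surely finite. From its reports, define
$$\rho_k:=\inf\Big\{r>0:\sum_s(r-b_{s,k})_+^2\ge4\ell\Big\}\in(0,\infty],\qquad d_k^\pm:=\inf\{x\in\mathbb R:\Pr(\rho_k\le x)\ge1/4\}.$$
Then $d_k^\pm\in(0,\infty]$ and $\Pr(\rho_k<d_k^\pm)\le1/4$. If $d_k^\pm$ is finite, then also $\Pr(\rho_k\le d_k^\pm)\ge1/4$. Set $d_k(\omega):=\min\{d_k^+,d_k^-\}$.

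*Proof of (a).* Let $(j,k)$ be critical, with $\Delta=\mu_j-\mu_k$. By symmetry, assume that $\varepsilon^+$ lowers $j$ and raises $k$. Let $P$ be the law of the run under $\varepsilon^+$. Suppose for contradiction that $2d_j^++2d_k^+>\Delta$. Then we can choose $v_j,v_k\in(0,\Delta]$ with
$$v_j<2d_j^+,\qquad v_k<2d_k^+,\qquad v_j+v_k>\Delta.$$
Define $\mu'$ by $\mu'_j=\mu_j-v_j$ and $\mu'_k=\mu_k+v_k$, leaving the other means unchanged. Then $\mu'\in[0,1]^K$ and $\mu'_k>\mu'_j$. So the correct answer for $\mu$ is wrong for $\mu'$.

Under $\mu'$, use the admissible mismatches
$$\varepsilon'_j=\min\{v_j-b_j,\ b_j\},\qquad\varepsilon'_k=-\min\{v_k-b_k,\ b_k\},$$
and keep $\varepsilon^+$ on the other arms. Let $P'$ be the resulting law, with the same $\omega$. The conditional observation means under $P'$ differ from those under $P$ by $-(v_j-2b_j)_+$ on arm $j$, by $(v_k-2b_k)_+$ on arm $k$, and by zero elsewhere.

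Let $S_t$ be the sum of the squares of these shifts over the first $t$ moves. Let $\mathcal L_t=dP/dP'$ on those moves. Under $P$, the process $\mathcal L_t\exp(-S_t)$ is a Gaussian exponential martingale with mean one.

Let $\tau$ be the stopping time of $\pi$. Let $A$ be the event that $\pi$ stops with the answer correct for $\mu$, that $\rho_j\ge d_j^+$, and that $\rho_k\ge d_k^+$. Then $P(A)\ge1/2-\delta$. On $A$ we have $v_j/2<\rho_j$ and $v_k/2<\rho_k$, so $S_\tau\le16\ell+16\ell$. Cauchy–Schwarz and optional stopping give
$$P(A)^2\le \mathbb E_P[\mathbf 1_A/\mathcal L_\tau]\;\mathbb E_P[\mathbf 1_A\mathcal L_\tau]\le P'(A)\exp(32\ell)\le\delta\cdot\delta^{-1/4}.$$
But $(1/2-\delta)^2>0.2>\delta^{3/4}$ for $\delta\le1/20$. This contradiction proves (a). In particular, $d_k(\omega)\le1/2$ for every $k$.

*Proof of (b) and (c).* Draw the internal randomness of $\pi$ and a table of Gaussian noises in advance. Run $\pi$ on the actual reports, but feed it fictitious observations computed from $\mu$, $\varepsilon^\pm$ and the table. For almost every draw this procedure is a plan. Under each $\omega$, its moves and reports have the same law as in the real run under $(\mu,\varepsilon^\pm)$.

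Let $q$ concatenate $32$ independent such plans for each sign. Its expected cost is $32Z_\omega$. For the sign that attains $d_k(\omega)$, each copy reaches information $4\ell$ at radius $d_k(\omega)$ with probability at least $1/4$. Since $(3/4)^{32}\le\eta$, part (b) follows. A successful copy makes at least one move, so $Z_\omega\ge1/4$. ∎

In a round of CAR, call arm $k$ *served* if
$$I_k\subseteq\big(\mu_k-2d_k(\omega),\ \mu_k+2d_k(\omega)\big).$$
An arm whose interval is valid and has radius at most $d_k(\omega)$ is served. Call the round *good* if the unserved arms have total weight at most $1/32$. The algorithm observes neither property.

**Lemma B.5 (Good rounds force termination).** *If $\mathcal E_i$ holds and at least half the rounds of epoch $i$ are good, then CAR stops at the end of that epoch.*

*Proof.* Consider a pair with $\mu_j>\mu_k$, where $j=k^\star$ for selection and $j$ is arbitrary for ranking. We first show that $\mathrm{LCB}_j\ge\mathrm{UCB}_k$ in every good round in which both intervals are valid and $j,k\notin E$.

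For ranking, Lemma B.4(a) makes the served intervals pairwise disjoint. The minimum-weight set in the definition of $E$ therefore has weight at most $1/32$, and it is the set used. So $I_j$ and $I_k$ are disjoint, and validity puts them in the right order.

For selection, let $\theta_0$ be the largest UCB of a served suboptimal arm, or $-\infty$ if there is none. By Lemma B.4(a),
$$\theta_0\le\mu_{k^\star}-2d_{k^\star}(\omega).$$
Every arm with UCB above $\theta_0$ is unserved or equals $k^\star$. If $k^\star$ is served, then $\mathrm{LCB}_{k^\star}\ge\theta_0$, so the arm deleted in forming $E(\theta_0)$ weighs at least $w_{k^\star}$. Hence $w(E(\theta_0))\le1/32$, whether or not $k^\star$ is served.

The chosen threshold thus satisfies $\theta\le\theta_0<\mu_{k^\star}<\mathrm{UCB}_{k^\star}$. Since $k^\star\notin E$, it must be the deleted arm, so $\mathrm{LCB}_{k^\star}\ge\theta$. Every other arm outside $E$ has UCB at most $\theta$. This proves the claim.

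Now write $T=T_i$, and consider unnormalized weights starting at $1$. Their total grows by a factor of at most $33/32$ per round. An arm that lies in $E$ in $n_k$ rounds has weight $2^{n_k}$, so
$$n_k\le\log_2K+T\log_2(33/32)<T/8.$$
The claim therefore applies to the pair $(j,k)$ in more than $T/2-2(T/8)-2(T/16)=T/8$ rounds. Thus $j\succ k$. By the proof of Lemma B.2, no false relation holds on $\mathcal E_i$. The stopping condition is met. ∎

**Proof of Theorem 5.1.** Correctness is Lemma B.2. Fix the mismatch rule faced by CAR, and draw $\omega\sim Q$. Observations depend on $\omega$ only through the reports. Hence the conditional law of $\omega$, given the whole history before a round, is the posterior $Q'$ used in that round.

Let $F_i:=\{\omega:2^{17}Z_\omega>2^i\}$. Let $q_i\in\mathcal P_{2^i}$ be the plan $q$ of Lemma B.4, halted just before its cost would exceed $2^i$. If $\omega\notin F_i$, Markov's inequality shows that this truncation occurs with probability at most $32Z_\omega/2^i\le\eta$. Lemmas B.4(b) and B.1(ii) then give
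$$\Pr\big(r_k(q_i,\omega)>d_k(\omega)\big)\le2\eta\qquad\text{for all }k\text{ and all }\omega\notin F_i. \tag{11}$$

Condition on the history before a round of epoch $i$. For the analysis, draw $q_i$ independently of everything else. If arm $k$ is unserved, then one of the following holds:

- $r_k(q_i,\omega)>d_k(\omega)$;
- voter $(k,\omega)$ strictly prefers $q_i$ to every committee member;
- $I_k$ is invalid.

The committee is conditionally independent of $\omega$. So (11), Lemma B.3 and Lemma B.1(i) bound the expected unserved weight by
$$Q'(F_i)+2\eta+\eta+\delta^{16}\le Q'(F_i)+4\eta.$$
The round therefore fails to be good with conditional probability at most $32(Q'(F_i)+4\eta)$.

Let $P_i$ be the probability that epoch $i$ starts. By the tower property, each round of that epoch satisfies
$$\mathbb E\big[\mathbf 1\{\text{epoch }i\text{ starts}\}\,Q'(F_i)\big]\le Q(F_i).$$
By Markov's inequality, the probability that epoch $i$ starts and fewer than half its rounds are good is at most $64Q(F_i)+256\eta P_i$. Lemmas B.2 and B.5 now yield
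$$P_{i+1}\le64Q(F_i)+(256\eta+\delta^4)P_i\le64Q(F_i)+P_i/8. \tag{12}$$

Epoch $i$ costs at most $2^{13}m\,g_i$, where $g_i:=2^iT_i$. Since $T_{i+1}\le2T_i$, we have $g_{i+1}\le4g_i$. Multiply (12) by $g_{i+1}$, sum over finitely many epochs, rearrange, and pass to the limit. This gives
$$\sum_iP_ig_i\le2g_1+512\sum_\omega Q(\omega)\sum_{i:\,2^i<2^{17}Z_\omega}g_i.$$
The sequence $T_i$ is nondecreasing, and every index in the inner sum is below $17+\log_2Z_\omega$. The inner sum is therefore
$$O\left(Z_\omega\log K+\frac{\varphi(Z_\omega)}{\log(1/\delta)}\right).$$
The same bound covers $g_1$, because $Z_\omega\ge1/4$. Finally, $m=O(1/\alpha)$ and $\varphi(x+y)=O(\varphi(x)+\varphi(y))$. Substituting the definition of $Z_\omega$ and using (2) proves (6). ∎

**Proof of Corollary 5.2.** When $|\Omega|=1$, we have $\widetilde C(\pi,\mu)=\varphi(C(\pi,\mu))$. Taking the infimum over $\pi$ in (6) gives (7).

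Now let $B$ be monotone and forbid restarts. CAR skips its restarts and uses the report $B(h)$, where $h$ is the word since the last skipped restart. The true bound is $B(h'h)\le B(h)$, so the mismatch it encounters is admissible in the model with restarts. A competitor that never restarts has the same error probability and cost in both models. Hence (7) carries over. ∎

### B.3 Lower-bound construction and proofs

**Proof of Theorem 5.4.** Write $K=2^D$ and $\Gamma=16K$. Identify the arms $1,\dots,K$ with the binary strings of length $D$. Let $\operatorname{lcp}(j,k)$ be the length of the longest common prefix of $j$ and $k$. An integer $M$ will be chosen below.

*The model.* Each query observes one arm. A high-fidelity query costs $DM$ and has bound $0$. A low-fidelity query costs $1$. Call arm $j$ *trained* if the current word, before the present action, contains at least $M$ low-fidelity queries of $j$. A low-fidelity query of arm $k$ has bound
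$$K\Gamma^{-y_k-2},\qquad y_k:=\max\{\operatorname{lcp}(j,k):j\text{ trained}\},$$
with $y_k=-1$ if no arm is trained. This certificate map is monotone. The instances are
$$\mu^j_k:=1-k\,\Gamma^{-\operatorname{lcp}(j,k)-1}.$$
For $k\ne k'$ with $s=\operatorname{lcp}(j,k)\le\operatorname{lcp}(j,k')$, we have $s\le D-1$ and
$$|\mu^j_k-\mu^j_{k'}|\ge\tfrac{15}{16}\Gamma^{-s-1}. \tag{13}$$
So $\mu^j$ is regular for both tasks. Its best arm is $j$.

*A policy designed for $\mu^j$.* First train arm $j$, at cost $M$. Afterwards, the mismatch on arm $k$ is at most $\bar b_k:=\Gamma^{-\operatorname{lcp}(j,k)-1}/16$. Then sweep through the arms repeatedly at low fidelity. After $n$ sweeps, center an interval of radius $\bar b_k+G_n$ at each arm's average over the sweeps, where
$$G_n:=\sqrt{2\log(4Kn^2/\delta)/n}.$$
Stop when the intervals are disjoint, and answer according to their order. A union bound shows that this policy is $\delta$-correct.

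On $\mu^j$, suppose that for every arm the sum of $G_n$ and the absolute noise average is at most $\Gamma^{-D}/4$. Then the intervals of $k$ and $k'$ extend from their true means by at most $\frac34\Gamma^{-s-1}$ in total, so (13) forces a stop. By Gaussian tail bounds, the expected number of queries until this happens is at most some $M_0=K^{O(\log K)}\log(1/\delta)$. This bound does not depend on $M$ or on the mismatch rule. Take $M=\lceil M_0\rceil$. Then $C^\star(\mu^j)\le2M$, and the bracket in (7) is $O(\log K)$.

*An arbitrary policy.* Draw $j^\star$ uniformly and use the instance $\mu^{j^\star}$. Call an arm *used* once it has received $M$ low-fidelity queries in total, counted across restarts. Define
$$X:=1+\max\{\operatorname{lcp}(j,j^\star):j\text{ used}\},\qquad \mathcal S:=\{k:\operatorname{lcp}(j^\star,k)\ge X\},$$
with $X=0$ if no arm is used. The mismatch rule gives low-fidelity queries in $\mathcal S$ the mean $1$, and leaves all other queries unbiased. This is admissible, because every $k\in\mathcal S$ has $y_k\le X-1$ and $1-\mu_k^{j^\star}\le K\Gamma^{-X-1}$.

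Follow the policy until it stops or its next action would take its cost above $DM/8$. In this period it makes no high-fidelity query, and at most $D/8$ arms become used.

Enlarge the history by revealing $X$ and the first $\min\{X,D\}$ bits of $j^\star$. All observation means are functions of this information. When a newly used arm changes $X$, the information revealed is exactly that $j^\star$ has a certain longer prefix. By induction, $j^\star$ remains uniform among the strings with the revealed prefix.

A newly used arm outside $\mathcal S$ leaves $X$ unchanged. One inside $\mathcal S$ raises $X$ by one plus the number of further consecutive bits on which it agrees with $j^\star$. The conditional mean of the increase is therefore at most $2$. At the end of the period, $\mathbb E X\le D/4$, so $\Pr(X\ge D)\le1/4$.

If the policy stops with $X<D$, the best arm is uniform over at least two arms. The answer is then wrong with conditional probability at least $1/2$. Such a stop thus has probability at most $2\delta\le1/10$.

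Hence the cost exceeds $DM/8$ with probability more than $1/2$. For some $j$, it follows that
$$C(\pi,\mu^j)\ge DM/16\ge(D/32)\,C^\star(\mu^j).\qquad∎$$

**Proof of Proposition 5.5.** A high-fidelity query costs $M$ and has bound $0$. A low-fidelity query costs $1$. Its bound is $1/4$ for the first $M$ low-fidelity queries in the word, counted over both arms, and $0$ afterwards. Let $\mu^1=(3/4,1/4)$ and $\mu^2=(1/4,3/4)$.

For the first claim, query arm $j$ at low fidelity $M$ times. Then run UCB on fresh low-fidelity samples, which are now unbiased. The first phase has regret zero on $\mu^j$ and at most $M=\sqrt\Lambda$ on any instance. For two unit-variance Gaussian arms with gap $\Delta\le1$, UCB has regret $O(\min\{\log\Lambda/\Delta,\sqrt{\Lambda\log\Lambda}\})$ (Lattimore & Szepesvári, 2020, Theorems 7.1 and 7.2).

For the second claim, let the first $M$ low-fidelity observations have mean $1/2$ under both instances. Consider the queries up to and including the first one that brings the total cost to at least $M$. Every earlier query is one of these masked low-fidelity queries, so this sequence of choices has the same law under both instances. Its cost lies between $M$ and $2M\le\Lambda$. The gaps of each arm under $\mu^1$ and $\mu^2$ sum to $1/2$. The two expected regrets therefore sum to at least $M/2$, and one of them is at least $\sqrt\Lambda/4$. ∎
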